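# Lipschitz Stability and Proper Karush-Kuhn-Tucker Conditions Near Every Efficient Point of Generic Smooth Multiobjective Problems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Proper Karush-Kuhn-Tucker (PKKT) conditions require a positive multiplier for every objective. Burachik and Rizvi established them at Borwein-properly efficient points under a regularity condition. An efficient point can, however, lie far from all properly efficient points. We consider $C^\infty$ problems on a compact set defined by polynomial inequalities, and tilt them by adding linear terms to the objectives and constants to the smooth constraints. For almost every tilt, a $C^2$-small perturbation of the data moves the efficient set by at most a constant times its $C^2$ norm. Moreover, every efficient point lies within $C\varepsilon$ of a properly efficient point at which, under Abadie's qualification, all normalized objective multipliers are at least $\varepsilon$. No convexity is assumed. In general, the rate $\varepsilon$ cannot be improved and the $C^2$ norm cannot be replaced by the $C^1$ norm.

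**Keywords** Multiobjective optimization, Properly efficient solutions, Proper Karush-Kuhn-Tucker conditions, Lipschitz stability, Generic properties.

**AMS subject classification.** 90C29, 90C31, 90C46

## 1 Introduction

At some efficient points of a multiobjective problem, a gain in one objective can be obtained for a loss of higher order in the others. The notions of proper efficiency of Kuhn and Tucker [1], Geoffrion [2] and Borwein [3] exclude such points. Their dual counterpart is given by the *proper Karush-Kuhn-Tucker* (PKKT) conditions, in which every objective has a positive multiplier. Maeda [4] and Burachik and Rizvi [5] gave regularity conditions that yield such multipliers. In [6], Burachik and Rizvi enlarged the class of points covered from the Geoffrion-properly to the Borwein-properly efficient ones. Weakest constraint qualifications were later studied in [7, 8].

These results leave open how much of the efficient set is lost by insisting on positive multipliers. The density theorems of Arrow, Barankin and Blackwell [9] and Henig [10] give a qualitative answer in the objective space. In the decision space, where the PKKT conditions are solved, density can fail (see Example 2.1).

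Our aim is to give a quantitative answer in the decision space. We take an arbitrary $C^\infty$ problem on a compact set $D$ defined by polynomial inequalities. We add linear terms to its objectives and constants to its smooth constraints, and keep $D$ fixed. For almost every such *tilt*, the following hold.

- Through every efficient point passes a selection of efficient points that is Lipschitz in the data, with a uniform constant (Theorem 3.1).
- Every $C^2$-small perturbation $p$ of the objectives and smooth constraints moves the efficient set by at most $C\|p\|_{C^2}$ in the Hausdorff distance (Theorem 3.2).
- Every efficient point starts a Lipschitz curve $x(\varepsilon)$ that is properly efficient for $\varepsilon>0$. Under Abadie's qualification, the normalized objective multipliers at $x(\varepsilon)$ can all be taken at least $\varepsilon$ (Theorem 3.3). When $D$ is a ball or a box, the qualification holds for almost every tilt (Corollary 3.1).

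The numbers of variables and objectives are arbitrary, and efficiency is global.

For one objective, good behaviour after almost every tilt goes back to Spingarn and Rockafellar [11]; see [12] for the semialgebraic case. For several objectives, the generic theory began with Smale [13]. The closest earlier result is that of Wan [14]. On a fixed manifold with corners, he proved that the local Pareto optima of typical maps admit Whitney prestratifications that persist under small perturbations. Quantitative stability results are available under growth or domination hypotheses [15], for convex problems [16] and for linear problems [17]. Closed-valued semialgebraic set-valued maps are also generically Lipschitz in their finitely many parameters [18]. Here the data need not be semialgebraic, and the perturbations are not confined to the parameters that are chosen generically.

The proof writes an arbitrary small perturbation, locally, as a tilt whose coefficients depend on the point. Fixed point arguments then transfer efficiency from tilted polynomial problems to the perturbed problem. The idea that linear perturbations can replace general ones comes from Mather's work on generic projections [19].

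The paper is organized as follows. Section 2 contains the definitions, an example and five technical lemmas. Section 3 contains the stability and PKKT theorems, with examples showing their sharpness.

## 2 Preliminaries

For vectors, $y\leqq z$ means $y_i\le z_i$ for all $i$. We write $\mathbf 1=(1,\dots,1)$ and $|\cdot|$ for the Euclidean norm. *Smooth* means $C^\infty$.

Fix polynomials $h_1,\dots,h_{m'}$ such that $D:=\{x\in\mathbb R^n\mid h(x)\leqq0\}$ is compact. No qualification is imposed on $h$. Fix also a closed cube $Q$, centred at $0$, with $D\subset\operatorname{int}Q$. Let $\ell\ge1$, $m\ge0$ and $d:=\ell+m$. To the *data* $\phi=(f,g):\mathbb R^n\to\mathbb R^\ell\times\mathbb R^m$ we associate the problem

$$(\mathrm P)\qquad \min\ f(x)\quad\text{subject to}\quad x\in X(\phi):=\{x\in D\mid g(x)\leqq0\}.$$

We denote by $\|\phi\|_k$ the maximum on $Q$ of the absolute values of all partial derivatives of order at most $k$ of the components of $\phi$.

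A *tilt* is an element $\tau=(A,c)$ of $\mathcal T:=\mathbb R^{\ell\times n}\times\mathbb R^m$. We set $\tau[x]:=(Ax,c)$ and write $\phi+\tau$ for the data $x\mapsto\phi(x)+\tau[x]$. "Almost every" refers to Lebesgue measure on $\mathcal T$.

**Definition 2.1** A point $x$ *dominates* $\bar x$ for $\phi$ if $x\in X(\phi)$, $f(x)\leqq f(\bar x)$ and $f(x)\ne f(\bar x)$. The *efficient set* $E(\phi)$ consists of the points of $X(\phi)$ that are not dominated.

We also use the function
$$\mu_\phi(x,\bar x):=\max\{f_1(x)-f_1(\bar x),\dots,f_\ell(x)-f_\ell(\bar x),\ g_1(x),\dots,g_m(x)\}$$
and the set
$$W(\phi):=\{\bar x\in X(\phi)\mid \mu_\phi(x,\bar x)\ge0\text{ for all }x\in D\}.$$
The set $W(\phi)$ is compact and contains all efficient and all weakly efficient points. If $\phi_k\to\phi$ uniformly on $D$ and $x_k\in W(\phi_k)$, then every cluster point of $\{x_k\}$ lies in $W(\phi)$.

### 2.1 Proper Efficiency

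Let $T(C;y)$ denote the contingent cone to $C$ at $y$.

**Definition 2.2** (See [2, 3]) Let $\bar x\in E(\phi)$. It is *Geoffrion-properly efficient* (GPE), with constant $M>0$, if
$$f_i(\bar x)-f_i(x)\le M\max_j\,(f_j(x)-f_j(\bar x))$$
whenever $x\in X(\phi)$ and $f_i(x)<f_i(\bar x)$. It is *Borwein-properly efficient* (BPE) if
$$T(f(X(\phi))+\mathbb R^\ell_+;f(\bar x))\cap(-\mathbb R^\ell_+)=\{0\}.$$

Every GPE point is BPE [3, Proposition 1]. Neither class need be dense in $E(\phi)$.

**Example 2.1** Let $D=[-1,1]^2$, $m=0$ and $f(x)=(x_1^2(1+x_2^2),-x_1)$. The efficient set is
$$(\{0\}\times[-1,1])\cup((0,1]\times\{0\}).$$
Since $f(t,0)=(t^2,-t)$, no point with $x_1=0$ is BPE. Hence the efficient point $(0,1/2)$ is at distance $1/2$ from the set of BPE points.

### 2.2 Regularity Conditions

*Abadie's qualification* holds at $x\in X(\phi)$ if $T(X(\phi);x)$ is the set of directions having nonpositive inner product with the gradients of all active $g_j$ and $h_k$. It follows from linear independence of these gradients (LICQ).

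**Definition 2.3** The *PKKT conditions hold at $x\in X(\phi)$ with margin $\varepsilon>0$* if there are $u\in\mathbb R^\ell$, $v\geqq0$ and $v'\geqq0$ such that
$$\sum_i u_i\nabla f_i(x)+\sum_jv_j\nabla g_j(x)+\sum_kv'_k\nabla h_k(x)=0,$$
$$v_jg_j(x)=v'_kh_k(x)=0\ \text{ for all }j,k,\qquad \sum_iu_i=1,\qquad u\geqq\varepsilon\mathbf 1.$$

In the next definition, $N=N(n,d)\ge3$ is the integer given by Lemma 2.5.

**Definition 2.4** Smooth data $\phi$ are *Lipschitz stable* if there are $\delta,C>0$ with the following property. Let $\mathcal N$ be the set of smooth $\psi$ with $\|\psi-\phi\|_N<\delta$. For every $\psi_0\in\mathcal N$ and $x_0\in E(\psi_0)$ there is a map $\theta:\mathcal N\to D$ such that, for all $\psi,\psi'\in\mathcal N$,
$$\theta(\psi_0)=x_0,\qquad\theta(\psi)\in E(\psi),\qquad|\theta(\psi)-\theta(\psi')|\le C\|\psi-\psi'\|_N.$$

The Lipschitz stable data form an open set for $\|\cdot\|_N$.

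### 2.3 Technical Lemmas

We use the Tarski-Seidenberg theorem, semialgebraic choice and the piecewise continuity of semialgebraic maps [20]. The first lemma is a form of a theorem of Parusiński and Păunescu.

**Lemma 2.1** Let $\mathcal P$ be a finite-dimensional real vector space and $\mathcal W$ a finite family of semialgebraic subsets of $\mathcal P\times\mathbb R^n$. Then $\mathcal P$ has a finite partition into smooth submanifolds $S$ with the following property. Each $P_0\in S$ has a neighbourhood $U$ in $S$ and a map $\Psi:U\times\mathbb R^n\to\mathbb R^n$ such that

i) $\Psi(P_0,w)=w$, and $\Psi$ and all its derivatives in $P$ are continuous in $(P,w)$;

ii) each *leaf* $\{(P,\Psi(P,w))\mid P\in U\}$ is contained in, or disjoint from, each member of $\mathcal W$.

*Proof.* Theorem 9.3 of [21] applies to any finite family of algebraic subsets of $\mathcal P\times\mathbb{RP}^n$. It gives a stratification of $\mathcal P$ and, locally on each stratum, a semialgebraic trivialization $(P,w)\mapsto(P,\Psi(P,w))$. This trivialization is the identity over $P_0$ and preserves each set of the family. It is also arc-wise analytic: $\Psi(P,w(t))$ is analytic in $(P,t)$ for every analytic arc $w(t)$.

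Apply this to the hyperplane at infinity and to the zero sets of the polynomials describing $\mathcal W$, homogenized in $w$. Take $U$ connected. Leaves through points of $\mathbb R^n$ stay in $\mathbb R^n$, and each of the polynomials has constant sign on each leaf. This gives ii).

In semialgebraic analytic coordinates on $U$, every derivative of $\Psi$ in $P$ is semialgebraic and analytic along analytic arcs. Such functions are continuous, as in [21, Proposition 1.3]. This gives i). □

The next lemma is a variant of an argument in [19].

**Lemma 2.2** Let $\Omega$ be open in a Euclidean space, $J:\Omega\times\mathcal T\to\mathcal P$ smooth, and $S\subset\mathcal P$ a smooth submanifold. Then almost every $\tau$ has the following property. Whenever $J(z,\tau)\in S$, for every $\dot\tau\in\mathcal T$ there is $\dot z$ such that $DJ(z,\tau)(\dot z,\dot\tau)$ is tangent to $S$.

*Proof.* Using countably many charts, we may assume that $S$ is the zero set of a submersion. Let $\kappa$ be the composition of this submersion with $J$. For a set $I$ of components of $\kappa$, possibly empty, let $Z_I$ be the manifold on which $\kappa_I=0$ and $D\kappa_I$ has rank $|I|$. By Sard's theorem, almost every $\tau$ is a regular value of all the projections $Z_I\to\mathcal T$.

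Take such a $\tau$, and let $\kappa(z,\tau)=0$. Let $I$ index a maximal independent set of rows of $D\kappa(z,\tau)$. The tangent space of $Z_I$ at $(z,\tau)$ is then $\ker D\kappa(z,\tau)$, so this kernel projects onto $\mathcal T$. □

A map *vanishes to order $j$ on $Z$* if all its derivatives of order less than $j$ vanish on $Z$.

**Definition 2.5** Let $Z\subset D$ be finite and nonempty, and let $k\ge1$. A *model of $\phi$ of order $k$ at $Z$* consists of two maps. The first is a smooth map $\tau\mapsto P_\tau=(F_\tau,G_\tau)$ from a ball $U$ about $0\in\mathcal T$ into a finite-dimensional space of polynomial data. The second is a map $\Psi:U\times\mathbb R^n\to\mathbb R^n$. They must satisfy the following.

- **(M1)** $P_0\geqq\phi$ on $D$, and $P_0-\phi$ vanishes to order $2k$ on $Z$.
- **(M2)** $P_\tau=P_0+\tau+R_1(\tau)+R_2(\tau)$, where $R_1$ is linear, each $R_1(\tau)$ vanishes to order $2k-1$ on $Z$, and $R_2(\tau)=O(|\tau|^2)$.
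- **(M3)** $\Psi(0,w)=w$, and $\Psi$ and all its derivatives in $\tau$ are continuous in $(\tau,w)$. For fixed $w$, membership of $\Psi(\tau,w)$ in each of $X(P_\tau)$, $E(P_\tau)$ and $W(P_\tau)$ does not depend on $\tau$.
- **(M4)** If $w\in X(P_0)\setminus E(P_0)$, there is a continuous $x^\sharp:U\to D$ such that $x^\sharp(\tau)$ dominates $\Psi(\tau,w)$ for $P_\tau$.

**Lemma 2.3** Let $\phi^0$ be smooth. For almost every $\tau_0$, the data $\phi=\phi^0+\tau_0$ have a model of every order at every finite nonempty $Z\subset D$.

*Proof.* Fix positive integers $s,k,K$, and let $\mathcal P$ be the space of polynomial data of degree at most $2ks$. The graphs of $X$, $E$ and $W$ over $\mathcal P$ are semialgebraic. On the graph of $X\setminus E$, choose a dominating point semialgebraically. Partition that graph into finitely many semialgebraic pieces on which the choice is continuous. Apply Lemma 2.1 to the three graphs and these pieces.

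Let $\Omega$ be the set of tuples $z=(z_1,\dots,z_s)$ of distinct points of $\mathbb R^n$. Consider the linear map sending $P\in\mathcal P$ to its derivatives of order less than $2k$ at the $z_i$. It is onto, as one sees by multiplying $\prod_{i'\ne i}|x-z_{i'}|^{2k}$ by polynomials of degree less than $2k$. Let $H_z\in\mathcal P$ be the element of least Euclidean norm that matches these derivatives of $\phi^0$. It depends smoothly on $z$. Set
$$J(z,\tau):=H_z+K\prod_{i=1}^s|\cdot-z_i|^{2k}\,\mathbf 1+\tau.$$

Then $J(z,\tau)-(\phi^0+\tau)$ vanishes to order $2k$ at each $z_i$. Differentiating these identities in $z$ shows that $D_zJ(z,\tau)\dot z$ vanishes to order $2k-1$ at each $z_i$. Almost every $\tau_0$ satisfies the conclusion of Lemma 2.2 for all $s,k,K$ and all strata. Fix such a $\tau_0$.

Given $Z=\{z_1,\dots,z_s\}$ and $k$, we have $|H_z-\phi^0|\le C\prod_i|\cdot-z_i|^{2k}$ on $D$. Hence $P_0:=J(z,\tau_0)$ satisfies (M1) for large $K$. Let $S$ be its stratum.

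Choose a linear map $\tau\mapsto\dot z(\tau)$ such that $DJ(z,\tau_0)(\dot z(\tau),\tau)$ is tangent to $S$. Let $P_\tau$ be the image of this vector under a local parametrization $T_{P_0}S\to S$ that sends $0$ to $P_0$ and is tangent to the identity. This gives (M2). The leaves of Lemma 2.1 give (M3) and (M4). □

**Lemma 2.4** Let $\phi$ be as in Lemma 2.3 and $\bar x\in W(\phi)$. Then $Z:=\{x\in D\mid\mu_\phi(x,\bar x)=0\}$ is finite and contains $\bar x$. Moreover, there is $c_0>0$ such that
$$\mu_\phi(x,\bar x)\ge c_0\operatorname{dist}(x,Z)^{2\ell}\quad\text{for all }x\in D.\tag{1}$$

*Proof.* Clearly $\bar x\in Z$. Let $z\in Z$, and take a model of order $\ell+1$ at $\{\bar x,z\}$. By (M1), $\bar x\in W(P_0)$. Put $y(\tau):=F_\tau(\Psi(\tau,\bar x))$ and $L:=Dy(0)$.

By (M3), for $x\in D$ and small $\tau=(A,c)$, the vector $(F_\tau(x)-y(\tau),G_\tau(x))$ has a nonnegative component. With $t:=|x-z|$, this vector equals
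$$(f(x)-f(\bar x),g(x))+(Ax-L\tau,\,c)+O(t^{2\ell+2}+t^{2\ell+1}|\tau|+|\tau|^2).\tag{2}$$

Let $t>0$ be small, and choose $j$ with $|x_j-z_j|\ge t/\sqrt n$. Define the $\ell\times\ell$ matrix $L_j$ by $L_jb:=L(be_j^T,0)$. Its characteristic polynomial has a zero of multiplicity at most $\ell$ at $z_j$. Hence $x_jI-L_j$ is invertible, with inverse of norm $O(t^{-\ell})$.

For $0<\gamma<1$ take
$$c=-\gamma t^{2\ell}\mathbf 1,\qquad A=be_j^T,\qquad(x_jI-L_j)b=-\gamma t^{2\ell}\mathbf 1+L(0,c).$$
Then $|\tau|=O(\gamma t^\ell)$, and the second term in (2) is $-\gamma t^{2\ell}\mathbf 1$. Therefore
$$\mu_\phi(x,\bar x)\ge\gamma t^{2\ell}-C(t^{2\ell+2}+\gamma^2t^{2\ell}),$$
with $C$ independent of $\gamma$ and $x$. Fixing $\gamma$ small, we obtain $\mu_\phi(x,\bar x)\ge\frac\gamma2|x-z|^{2\ell}$ for $x\in D$ near $z$.

Thus the points of the compact set $Z$ are isolated, and (1) follows by compactness of $D$. □

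The last lemma converts a smooth perturbation into a tilt with variable coefficients. It uses the Malgrange-Mather division theorem in the following form.

*Given $n$ and $d$, there is an integer $N_0\ge1$ with the following property. Let $\pi_1,\dots,\pi_n$ be monic real polynomials in one variable of degree $2d$, whose coefficients range over a fixed ball. Then every smooth $u$ on $2Q$ can be written on $Q$ as*
$$u(x)=\varrho(x)+\sum_{j=1}^n\pi_j(x_j)\,r_j(x),\tag{3}$$
*where $\varrho$ is a polynomial of degree less than $2d$ in each variable. The functions $\varrho$ and $r_j$ depend linearly on $u$. As functions of $x$ and of the coefficients of the $\pi_j$, they have $C^1$ norm at most $C\|u\|_{C^{N_0}(2Q)}$.*

For $n=1$, see [22] and [23, Section 7.5]. The general case follows by dividing in $x_1,\dots,x_n$ in turn. A dilation of the variable shows that $N_0$ does not depend on the ball of coefficients.

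**Lemma 2.5** Let $N:=N_0+2$, let $B$ be the closed unit ball of $\mathcal T$, and let $L:\mathcal T\to\mathbb R^\ell$ be linear. For smooth $p:2Q\times B\to\mathbb R^d$, let $\|p\|$ be its $C^N$ norm. There are $\delta_0,C_0>0$ such that to each $p$ with $\|p\|<\delta_0$ one can assign $\sigma^p:Q\to B$ and $\eta^p\in\mathbb R^\ell$ satisfying
$$\sigma^p(x)[x]+(\eta^p-L\sigma^p(x),\,0)=p(x,\sigma^p(x))\quad\text{for all }x\in Q.\tag{4}$$
The supremum of $|\sigma^p|$ and the Lipschitz constant of $\sigma^p$ are at most $C_0\|p\|$. Moreover, $\sup_Q|\sigma^p-\sigma^{p'}|\le C_0\|p-p'\|$.

*Proof.* Write $\Lambda(x)\sigma:=\sigma[x]-(L\sigma,0)$.

*Step 1: polynomial right-hand sides that are affine in $\sigma$.* Let $\mathcal V$ be the finite-dimensional space of pairs $q=(q_0,q_1)$ of polynomial maps of degree less than $2d$ in each variable. Here $q_0$ takes values in $\mathbb R^d$, and $q_1$ in the linear maps $\mathcal T\to\mathbb R^d$. Put $\Lambda_q:=\Lambda-q_1$.

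Let $\mathcal A$ be the Banach algebra of real power series $\sum a_\alpha x^\alpha$ with finite norm $\sum|a_\alpha|R^{|\alpha|}$. We take $R\ge1$ so large that $2Q\subset(-R,R)^n$. Vectors and matrices over $\mathcal A$ are normed by the sum of the norms of their entries.

For $a=(a',a'')\in\mathcal A^\ell\times\mathcal A^m$, write $a'(x)=a'(0)+A_a(x)x$ by factoring from each nonconstant monomial its variable of lowest index. Then $\|A_a\|\le\|a'\|/R$. The linear operator $\mathsf Ta:=(A_a,a'')$ satisfies
$$(\mathsf Ta)(x)[x]=a(x)-(a'(0),0).$$

Take $R$ large, and then restrict $q$ to a small closed ball $\mathcal V_0$ about $0$. The operator $\sigma\mapsto\mathsf T((L\sigma,0)+q_1\sigma)$ then has norm at most $1/2$. So the equation
$$\sigma=\mathsf T(a+(L\sigma,0)+q_1\sigma)$$
has a solution $\sigma=\Gamma_qa$, linear in $a$ and analytic in $q$. It satisfies
$$\Lambda_q\Gamma_qa=a-(\eta_q(a),0),\tag{5}$$
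where $\eta_q(a)\in\mathbb R^\ell$ does not depend on $x$.

Set $\sigma_q:=\Gamma_qq_0$. Its norm is $O(|q|)$, so we may assume that $|\sigma_q|\le1/2$ on $2Q$.

Next apply (5) to $a=x_jb$ with $b\in\mathbb R^d$. The right-hand side is $(x_jI-M_j(q))b$ for a $d\times d$ matrix $M_j(q)$. Multiplying by the adjugate of $x_jI-M_j(q)$ gives linear maps $Y_j(x,q):\mathbb R^d\to\mathcal T$, smooth in $(x,q)$, such that
$$\Lambda_q(x)Y_j(x,q)=\chi_jI,\qquad\chi_j:=\det(x_jI-M_j(q)).\tag{6}$$

*Step 2: choice of $q$.* Define
$$u_1(x):=D_\sigma p(x,\sigma_q(x)),\qquad u_0(x):=p(x,\sigma_q(x))-u_1(x)\sigma_q(x).$$
Divide the entries of $u=(u_0,u_1)$ as in (3), with $\pi_j=\chi_j^2$. We obtain a remainder $\varrho(q)\in\mathcal V$ and quotients $r_j=(r_{j0},r_{j1})$. For fixed $q$ they are linear in $p$. They are bounded by $C\|p\|$ and are Lipschitz in $(x,q)$ with constant $C\|p\|$.

For small $\|p\|$, the map $q\mapsto\varrho(q)$ is therefore a contraction of $\mathcal V_0$. Its fixed point $q$ is $O(\|p\|)$ and is Lipschitz in $p$. For this $q$,
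$$u_i=q_i+\sum_j\chi_j^2r_{ji},\qquad i=0,1.\tag{7}$$

*Step 3: correction.* We follow the device in Tougeron's implicit function theorem [24]. Fix $x\in Q$. For $v=(v_{jk})_{j,k=1}^n$ with $v_{jk}\in\mathbb R^d$, put
$$B_k:=\sum_jY_jv_{jk},\qquad H:=\sum_k\chi_kB_k,\qquad\sigma:=\sigma_q(x)+H.$$
Restrict $v$ to a fixed closed ball about $0$ on which $|H|\le1/2$. By (5) and (6),
$$\Lambda\sigma+(\eta_q(q_0),0)=q_0+q_1\sigma+\sum_{j,k}\chi_j\chi_kv_{jk}.$$

Let $\Sigma:=\int_0^1(1-t)D^2_\sigma p(x,\sigma_q+tH)\,dt$. Taylor's formula and (7) give
$$p(x,\sigma)=q_0+q_1\sigma+\sum_j\chi_j^2(r_{j0}+r_{j1}\sigma)+\sum_{j,k}\chi_j\chi_k\Sigma(B_j,B_k).$$
Thus (4) holds with $\eta^p=\eta_q(q_0)$, provided that
$$v_{jk}=\delta_{jk}(r_{j0}+r_{j1}\sigma)+\Sigma(B_j,B_k)\quad\text{for all }j,k,$$
where $\delta_{jk}$ is the Kronecker symbol.

For fixed $(x,q,v)$, the right-hand side is linear in $p$. It is bounded by $C\|p\|$ and is Lipschitz in $(x,q,v)$ with constant $C\|p\|$. For small $\|p\|$, the contraction principle gives a solution $v(x)$. Its supremum and its Lipschitz constant are $O(\|p\|)$, and it is Lipschitz in $p$ uniformly in $x$. The same then holds for $\sigma^p:=\sigma_q+H$. □

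## 3 Main Results

### 3.1 Lipschitz Stability of the Efficient Set

**Theorem 3.1** *Let $\phi^0$ be any smooth data for (P). Then $\phi^0+\tau_0$ is Lipschitz stable for almost every tilt $\tau_0$. In particular, the Lipschitz stable data are open and dense among the smooth data for $\|\cdot\|_N$.*

*Proof.* Let $\phi=(f,g)=\phi^0+\tau_0$ be as in Lemma 2.3. Fix $\bar x\in W(\phi)$, and let $Z$ be as in Lemma 2.4. Take a model of order $k:=N+2\ell$ at $Z$, and put
$$y(\tau,w):=F_\tau(\Psi(\tau,w)),\qquad L:=D_\tau y(0,\bar x).$$

*Step 1: reduction to variable tilts.* For small $\rho>0$ let
$$r:=\rho^k,\qquad V:=\{x\mid\operatorname{dist}(x,Z)\le\rho\}.$$
Choose a smooth $\zeta$ that equals $1$ on $V$, vanishes where $\operatorname{dist}(x,Z)\ge2\rho$, and satisfies $|\partial^\alpha\zeta|\le C\rho^{-|\alpha|}$ for $|\alpha|\le N$. For smooth data $\psi=(\tilde f,\tilde g)$ and $|w-\bar x|\le2r$, define
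$$p_{\psi,w}(x,\sigma):=\frac{\zeta(x)}r\big(\psi(x)-P_{r\sigma}(x)+r\sigma[x]\big)+\Big(\frac{y(r\sigma,w)-y(0,w)}r-L\sigma,\ 0\Big).$$

For $\psi=\phi$, properties (M1) and (M2) bound the $C^N$ norm of the first term by
$$C\big(\rho^{2k-N}/r+\rho^{2k-1-N}+r\rho^{-N}\big)=O(\rho^{2\ell}).$$
By (M3), the $C^N$ norm of the second term tends to $0$ with $\rho$, uniformly in $w$. So $\|p_{\psi,w}\|$ is as small as we wish if we first fix $\rho$ small and then require $\|\psi-\phi\|_N$ to be small. We also require $\|\psi-\phi\|_0\le r$. Once $\rho$ is fixed, $p_{\psi,w}$ is Lipschitz in $\psi$, uniformly in $w$, and is continuous in $w$, for the $C^N$ norms.

Apply Lemma 2.5 to $p=p_{\psi,w}$. Its constants do not depend on $\rho$. Set
$$\tau(x):=r\sigma^p(x),\qquad\xi(x):=\Psi(\tau(x),w).$$
Since $\zeta=1$ on $V$, equation (4) becomes
$$\psi(x)-(y(0,w)+r\eta^p,\,0)=P_{\tau(x)}(x)-(F_{\tau(x)}(\xi(x)),\,0),\qquad x\in V.\tag{8}$$

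By the bounds in Lemma 2.5, we may assume that $|\xi(x)-w|\le r$ on $Q$ and that $\xi$ has Lipschitz constant at most $1/2$. Hence $\xi$ maps $Q$ into itself and has a unique fixed point $\theta=\theta_\psi(w)$. This point is continuous in $w$ and satisfies
$$|\theta_\psi(w)-w|\le r,\qquad|\theta_\psi(w)-\theta_{\psi'}(w)|\le C\|\psi-\psi'\|_N.\tag{9}$$

For small $\rho$ we have $|\theta-\bar x|\le3r\le\rho$, so $\theta\in V$. Taking $x=\theta$ in (8) gives $\tilde f(\theta)=y(0,w)+r\eta^p$. Therefore, for $x\in V$,
$$\big(\tilde f(x)-\tilde f(\theta),\ \tilde g(x)\big)=\big(F_{\tau(x)}(x)-F_{\tau(x)}(\xi(x)),\ G_{\tau(x)}(x)\big).\tag{10}$$

*Step 2: transfer of efficiency.* Let $x\in D\setminus V$. Recall that $P_0\geqq\phi$ on $D$, with equality at $\bar x$. Hence each of the two vectors in (10) is componentwise at least
$$(f(x)-f(\bar x),g(x))-Cr\mathbf 1,$$
with $C$ independent of $\rho$. As $k>2\ell$, we may take $\rho$ so small that $Cr<c_0\rho^{2\ell}$. By (1), both vectors then have a positive component. Together with (10), this shows that for every $x\in D$,
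$$x\text{ dominates }\theta\text{ for }\psi\iff x\text{ dominates }\xi(x)\text{ for }P_{\tau(x)}.\tag{11}$$

We claim that
$$\theta_\psi(w)\in E(\psi)\iff w\in E(P_0).\tag{12}$$
We have $\theta=\Psi(\tau(\theta),w)$ and $\tilde g(\theta)=G_{\tau(\theta)}(\theta)$. So (M3) shows that $\theta\in X(\psi)$ if and only if $w\in X(P_0)$.

If $w\in E(P_0)$, then $\xi(x)\in E(P_{\tau(x)})$ for every $x$. By (11), no point dominates $\theta$.

If $w\in X(P_0)\setminus E(P_0)$, take $x^\sharp$ from (M4). The continuous map $x\mapsto x^\sharp(\tau(x))$ sends $Q$ into $D\subset Q$. By Brouwer's theorem it has a fixed point $x$. This point dominates $\xi(x)$ for $P_{\tau(x)}$, so it dominates $\theta$ for $\psi$ by (11). This proves (12).

*Step 3: every efficient point is reached.* Let $|x_0-\bar x|\le r$. By (9), the map $w\mapsto x_0+w-\theta_\psi(w)$ sends the ball $|w-\bar x|\le2r$ into itself. Brouwer's theorem gives $w$ with $\theta_\psi(w)=x_0$. If $x_0\in E(\psi)$, then $w\in E(P_0)$ by (12). By (9) and (12), the map $\psi'\mapsto\theta_{\psi'}(w)$ is then a Lipschitz selection of efficient points through $(\psi,x_0)$.

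Finally, cover the compact set $W(\phi)$ by finitely many of the open balls $|x-\bar x|<r$ so obtained. Their union contains $W(\psi)$, and hence $E(\psi)$, for all $\psi$ near $\phi$. This includes the case in which $W(\phi)$ is empty. Taking the smallest of the finitely many neighbourhoods and the largest of the constants completes the proof. □

**Remark 3.1** Tilts preserve convexity, as well as any positive bound on the degree of polynomial data. So Theorem 3.1 also gives density of Lipschitz stability within the convex, the quadratic and the linear data. Of the set $D$, the proof uses only that it is compact and semialgebraic.

The order $N$ depends on the dimensions. For the Hausdorff distance $d_H$, two derivatives always suffice. We set $d_H(\emptyset,\emptyset)=0$.

**Theorem 3.2** *Let $\phi$ be Lipschitz stable. There are $\delta_1,C_1>0$ such that*
$$d_H\big(E(\psi),E(\psi+p)\big)\le C_1\|p\|_2$$
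*for all smooth $\psi$ with $\|\psi-\phi\|_N<\delta_1$ and all $C^2$ maps $p:\mathbb R^n\to\mathbb R^d$ with $\|p\|_2<\delta_1$.*

*Proof.* We first note a comparison principle. Suppose that $\psi^1\leqq\psi^2$ on $D$, that $\psi^1(x)=\psi^2(x)$, and that $x\in E(\psi^1)$. Then $x\in E(\psi^2)$, because a point dominating $x$ for $\psi^2$ would also dominate it for $\psi^1$.

For $x\in Q$ define the quadratic maps
$$q_x^\pm(z):=p(x)+Dp(x)(z-x)\pm n\|p\|_2|z-x|^2\mathbf 1.$$
Then $q_x^-\leqq p\leqq q_x^+$ on $Q$, with equality at $x$. Also $\|q_x^\pm\|_N\le C\|p\|_2$, and $q_x^\pm$ is continuous in $x$. For small $\delta_1$, the data $\psi$ and $\psi+q_x^\pm$ lie in the set $\mathcal N$ of Definition 2.4.

Let $x\in E(\psi+p)$. By comparison, $x\in E(\psi+q_x^+)$. The selection through $(\psi+q_x^+,x)$ gives a point of $E(\psi)$ within $C_1\|p\|_2$ of $x$.

Conversely, let $x_0\in E(\psi)$, and let $\theta$ be the selection through $(\psi,x_0)$. The continuous map $x\mapsto\theta(\psi+q_x^-)$ sends $Q$ into itself, so it has a fixed point $x$. Then $x\in E(\psi+q_x^-)$ and $|x-x_0|\le C_1\|p\|_2$. By comparison, $x\in E(\psi+p)$. □

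The following example shows that, already for three objectives, the $C^2$ norm cannot be replaced by the $C^1$ norm on an open set of data.

**Example 3.1** Let $m=0$ and $D=[-\frac14,\frac14]^2\times[0,\frac14]$, with points $(s,z)$. Let $f=(s_1,s_2,b)$, where
$$b(s,z)=z^3+s_2z^2+s_1z-s_1-s_2.$$
Any smooth objective that is $C^3$-close to $f$ has the form $(s_1,s_2,b)$, with a nearby $b$, once its first two components and $z$ are used as coordinates. Fix any such objective.

We have $b_{s_1}<0$, $b_{s_2}<0$ and $b_{zzz}>0$. Hence, for $s$ near $0$, the point $(s,z)$ is efficient exactly when $z$ minimizes $b(s,\cdot)$ on $[0,\frac14]$. Put $\beta(s,z):=\int_0^1t\,b_{zz}(s,tz)\,dt$, so that
$$b(s,0)-b(s,z)+zb_z(s,z)=z^2\beta(s,z).$$
Efficient points with $s$ near $0$ and $0<z<\frac14$ therefore satisfy $\beta\ge0$.

For small $r>0$ and $\varepsilon\ge0$, the implicit function theorem gives $s$ near $0$ with $b_z(s,r)=0$ and $\beta(s,r)=-\varepsilon$. Since $b_z(s,\cdot)$ is strictly convex, for $\varepsilon=0$ the minimizers of $b(s,\cdot)$ are exactly $0$ and $r$, and $b_{zz}(s,r)>0$. For $\varepsilon>0$ small enough, depending on $r$, it follows that
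$$b(s,\cdot)\ge b(s,r)\ \text{ on }[r/2,\tfrac14],\qquad\min b(s,\cdot)=b(s,0)=b(s,r)-\varepsilon r^2.$$

Let $\omega\ge0$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Then $(s,r)$ becomes efficient after the perturbation $p=(0,0,\varepsilon r^2\omega(z/r))$, and $\|p\|_1\le C\varepsilon r$. On the other hand, $\beta$ is Lipschitz and $\beta(s,r)=-\varepsilon$. So the distance from $(s,r)$ to the unperturbed efficient set is at least $c\varepsilon$, with $c>0$ independent of $r$. The ratio of this distance to $\|p\|_1$ is unbounded as $r\to0$.

### 3.2 Proper Karush-Kuhn-Tucker Conditions

**Remark 3.2** Theorem 3.2 of [6] gives PKKT conditions at a BPE point that satisfies the generalized Abadie regularity condition of [5]. The next theorem starts instead from an arbitrary efficient point, and it bounds the multipliers from below. Its proof uses the classical enlargement of the ordering cone [10], regarded here as a perturbation of the objectives.

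**Theorem 3.3** *Let $\phi=(f,g)$ be Lipschitz stable. There are $\varepsilon_0\in(0,1/\ell)$ and $C_2>0$ with the following property. For every $\bar x\in E(\phi)$ there is a curve $x:[0,\varepsilon_0]\to X(\phi)$ such that*
$$x(0)=\bar x,\qquad|x(\varepsilon)-x(\varepsilon')|\le C_2|\varepsilon-\varepsilon'|,$$
*and, for every $\varepsilon\in(0,\varepsilon_0]$:*

*i) $x(\varepsilon)$ is GPE with constant $(1-\varepsilon)/\varepsilon$, and hence BPE;*

*ii) if Abadie's qualification holds at $x(\varepsilon)$, then the PKKT conditions hold there with margin $\varepsilon$.*

*Proof.* Define $\phi_\varepsilon:=(f^\varepsilon,g)$ by
$$f_i^\varepsilon:=(1-\ell\varepsilon)f_i+\varepsilon\sum_{j=1}^\ell f_j.$$
Then $\|\phi_\varepsilon-\phi_{\varepsilon'}\|_N\le2\ell\|\phi\|_N|\varepsilon-\varepsilon'|$. Choose $\varepsilon_0<1/\ell$ such that $\phi_\varepsilon\in\mathcal N$ for $0\le\varepsilon\le\varepsilon_0$. Let $\theta$ be the selection through $(\phi,\bar x)$, and set $x(\varepsilon):=\theta(\phi_\varepsilon)$. The Lipschitz estimate follows, with $C_2$ independent of $\bar x$.

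i) Let $x'\in X(\phi)$ and $\Delta:=f(x')-f(x(\varepsilon))$. Since $x(\varepsilon)\in E(\phi_\varepsilon)$, for every $i$ we have
$$0\le(1-\ell\varepsilon)\max_j\Delta_j+\varepsilon\sum_j\Delta_j\le(1-\varepsilon)\max_j\Delta_j+\varepsilon\Delta_i.$$
If $\Delta_i<0$, then $\max_j\Delta_j>0$ and $-\Delta_i\le\frac{1-\varepsilon}\varepsilon\max_j\Delta_j$. Thus $x(\varepsilon)$ is efficient for $\phi$, and it is GPE with the stated constant.

ii) Since $x(\varepsilon)\in E(\phi_\varepsilon)$, no direction in $T(X(\phi);x(\varepsilon))$ has negative inner product with every $\nabla f_i^\varepsilon(x(\varepsilon))$. Abadie's qualification and Motzkin's theorem [25] give $\lambda\geqq0$ with $\sum_i\lambda_i=1$, and $v,v'\geqq0$ supported on the active constraints, such that
$$\sum_i\lambda_i\nabla f_i^\varepsilon+\sum_jv_j\nabla g_j+\sum_kv'_k\nabla h_k=0\quad\text{at }x(\varepsilon).$$
Now $\sum_i\lambda_if_i^\varepsilon=\sum_iu_if_i$, where $u_i:=(1-\ell\varepsilon)\lambda_i+\varepsilon$. These numbers satisfy $u_i\ge\varepsilon$ and $\sum_iu_i=1$. □

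In the following two cases no qualification has to be checked for the tilted problem. Case b) is the problem studied in [6], with smooth data and bounded feasible sets.

**Corollary 3.1** *Let $f$ and $g$ be smooth. Assume that one of the following holds:*

*a) the constraints $h$ satisfy LICQ at every point of $D$;*

*b) the constraint $x\in D$ is omitted from (P), and $\{x\mid g(x)\leqq b\}$ is bounded for every $b\in\mathbb R^m$.*

*Then, for almost every $(A,c)$, there are $\varepsilon_0,C>0$ such that the problem with data $(f+Ax,\,g+c)$ has the following property. For $0<\varepsilon\le\varepsilon_0$, every efficient point lies within $C\varepsilon$ of a GPE point at which the PKKT conditions hold with margin $\varepsilon$.*

*Proof.* a) For each index set $I$, the points where $h_I=0$ and $Dh_I$ has full row rank form a manifold. By Sard's theorem, for almost every $c$ and every index set $J$, the vector $-c_J$ is a regular value of $g_J$ on each of these manifolds. Then LICQ holds at every feasible point of the tilted problem. Apply Theorems 3.1 and 3.3.

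b) Apply a) with $D$ equal to each ball of positive integer radius about $0$, and discard the union of the exceptional null sets. For each remaining tilt, use a ball that contains the feasible set in its interior. □

**Corollary 3.2** *Let $\phi$ be Lipschitz stable. Then the sets of GPE, BPE, efficient and weakly efficient points all have closure $W(\phi)$.*

*Proof.* Let $\bar x\in W(\phi)$. For every $t>0$, the point $\bar x$ is efficient for $\phi+t|\cdot-\bar x|^2\mathbf 1$. Letting $t\to0$ in Theorem 3.2 shows that $\bar x$ lies in the closure of $E(\phi)$. By Theorem 3.3, it lies in the closure of the GPE points. Finally, each of the four sets contains the GPE points and is contained in the closed set $W(\phi)$. □

**Remark 3.3** The rate in Theorem 3.3 and Corollary 3.1 cannot be improved. Take $D=[-1,2]$, $m=0$, and any smooth $f$ that is $C^2$-close to $(x^2,(x-1)^2)$. The unique minimizer $\bar x$ of $f_1$ is efficient. If the PKKT conditions hold with margin $\varepsilon$ at a point $x$ near $\bar x$, then $|f_1'(x)|\ge\varepsilon|f_2'(x)|$. Since $f_1'(\bar x)=0$ and $f_2'(\bar x)\ne0$, this forces $|x-\bar x|\ge c\varepsilon$ for some $c>0$. Example 2.1 shows that the genericity assumption cannot be dropped. The constants in all our results depend on the problem, and the proofs give no explicit bounds for them.

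## References

1. Kuhn, H. W., Tucker, A. W.: Nonlinear programming. Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, 481-492 (1951)

2. Geoffrion, A. M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. 22, 618-630 (1968)

3. Borwein, J. M.: Proper efficient points for maximizations with respect to cones. SIAM J. Control Optim. 15, 57-63 (1977)

4. Maeda, T.: Constraint qualifications in multiobjective optimization problems: differentiable case. J. Optim. Theory Appl. 80, 483-500 (1994)

5. Burachik, R. S., Rizvi, M. M.: On weak and strong Kuhn-Tucker conditions for smooth multiobjective optimization. J. Optim. Theory Appl. 155, 477-491 (2012)

6. Burachik, R. S., Rizvi, M. M.: Proper efficiency and proper Karush-Kuhn-Tucker conditions for smooth multiobjective optimization problems. Vietnam J. Math. 42, 521-531 (2014)

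7. Haeser, G., Ramos, A.: Constraint qualifications for Karush-Kuhn-Tucker conditions in multiobjective optimization. J. Optim. Theory Appl. 187, 469-487 (2020)

8. Stein, O., Volk, M.: Generalized polarity and weakest constraint qualifications in multiobjective optimization. J. Optim. Theory Appl., doi:10.1007/s10957-023-02256-7 (2023)

9. Arrow, K. J., Barankin, E. W., Blackwell, D.: Admissible points of convex sets. Contributions to the Theory of Games II, Princeton University Press, 87-91 (1953)

10. Henig, M. I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. 36, 387-407 (1982)

11. Spingarn, J. E., Rockafellar, R. T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 425-430 (1979)

12. Drusvyatskiy, D., Ioffe, A. D., Lewis, A. S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513-534 (2016)

13. Smale, S.: Global analysis and economics I: Pareto optimum and a generalization of Morse theory. Dynamical Systems, Academic Press, 531-544 (1973)

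14. Wan, Y. H.: On the algebraic criteria for local Pareto optima II. Trans. Amer. Math. Soc. 245, 385-397 (1978)

15. Bednarczuk, E. M.: Stability analysis for parametric vector optimization problems. Dissertationes Math. 442 (2007)

16. Bianchi, M., Miglierina, E., Molho, E., Pini, R.: Some results on condition numbers in convex multiobjective optimization. arXiv:1201.5795 (2012)

17. Cánovas, M. J., López, M. A., Mordukhovich, B. S., Parra, J.: Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization. arXiv:1907.09985 (2019)

18. Daniilidis, A., Pang, C. H. J.: Continuity and differentiability of set-valued maps revisited in the light of tame geometry. J. London Math. Soc. 83, 637-658 (2011)

19. Mather, J. N.: Generic projections. Ann. of Math. 98, 226-245 (1973)

20. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)

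21. Parusiński, A., Păunescu, L.: Arc-wise analytic stratification, Whitney fibering conjecture and Zariski equisingularity. Adv. Math. 309, 254-305 (2017); arXiv:1503.00130

22. Mather, J. N.: Stability of $C^\infty$ mappings I: The division theorem. Ann. of Math. 87, 89-104 (1968)

23. Hörmander, L.: The Analysis of Linear Partial Differential Operators I. Springer, Berlin (1983)

24. Tougeron, J.-C.: Idéaux de fonctions différentiables. Springer, Berlin (1972)

25. Mangasarian, O. L.: Nonlinear Programming. SIAM, Philadelphia (1994)
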